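# Formigrams: Exact Thresholds for Approximation and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A formigram records how the members of a flock gather into groups and scatter over time. Kim and Mémoli introduced a distance between formigrams, showed that it is NP-hard to approximate within small constant factors, and proved that it is stable under perturbations of the underlying dynamic metric data.

We determine the exact factors at which this hardness ends. For partition-valued formigrams with at most $k\ge2$ clusters at any time, where $k$ is fixed, the distance has a polynomial-time $(k-1)$-approximation, and every smaller factor is NP-hard. For arbitrary formigrams with at most $m$ critical points, every factor below $2m-1$ is NP-hard, and every factor from $2m-1$ upward is equivalent to graph isomorphism.

Finally, we find the exact loss in the stability theorem. The largest stable pseudo-metric on partition-valued formigrams is at most three times the Kim–Mémoli distance, and the factor three is attained.

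## 1 Introduction

A dendrogram describes clusters that can only merge. The clusters of a dynamic dataset can also split, and Kim and Mémoli [15] proposed *formigrams* to summarize this behavior. They compare formigrams with an interleaving distance $d_{\mathrm I}^{\mathrm F}$, which equals twice the Gromov-Hausdorff distance on dendrograms.

Two questions decide how useful this distance is. How accurately can it be computed? And how much discriminating power does it give up, compared with other stable distances? We give answers with optimal constants to both.

**Related work.** Theorem 3 of [15] deduces the hardness of approximating $d_{\mathrm I}^{\mathrm F}$ from Schmiedl's theorem on ultrametric spaces [22]. It is stated for factors below 6. Its proof gives factors below 3, since doubling a quantity does not affect approximation ratios. We know of no larger factor established in the literature. The factor 3 also appears for metric trees [1] and persistence modules [8], and additive hardness for graph metrics is studied in [9].

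On the algorithmic side, there are tractable lower bounds for $d_{\mathrm I}^{\mathrm F}$ [16], an algorithm for formigrams whose points are already identified with each other [17], and parameterized algorithms for trees [12] and ultrametric spaces [20]. The comparison of quotients in [20], and the link between Reeb graphs and graph isomorphism in [7], are precursors of our algorithms. Our hard instances encode linear equations as isomorphisms in the manner of [10, 23]. Restricting the allowed images of vertices to obtain NP-hardness goes back to Lubiw [19].

Largest stable distances were studied for persistence modules in [18] and for Reeb graphs in [6]. Bauer, Bjerkevik and Fluhr [5] found sharp comparison constants for Reeb graphs, and their work is the model for our Theorem 6.

**Our contributions.**

1. We prove that the approximation threshold of $d_{\mathrm I}^{\mathrm F}$ is exactly $2m-1$ for formigrams with at most $m$ critical points (Theorem 1). In particular, every constant factor is NP-hard, as the abstract of [15] asserted.
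2. For partition-valued formigrams with at most $k$ and $l\ge k$ clusters at any time, the threshold is exactly $\min\{k,l-1\}$, and a polynomial-time algorithm attains it (Theorem 2). The hard instances arise from particles moving on a line (Theorem 5).
3. Both thresholds persist when the parameters grow like a small power of the number of points (Theorem 3). If points may be born, three clusters already make every constant factor NP-hard (Theorem 4).
4. We strengthen the stability theorem [15, Theorem 5] by a factor of up to 3, and show that no pseudo-metric does better (Theorem 6).

## 2 Background

The definitions in Sections 2.1 and 2.2 follow [15].

### 2.1 Sub-partitions and formigrams

**Sub-partitions.** A *sub-partition* $P$ of a non-empty finite set $X$ is a partition of a subset of $X$. We write $|P|$ for its number of blocks, and $x\sim_Px'$ if some block contains both $x$ and $x'$. We write $P\le Q$ if $x\sim_P x'$ implies $x\sim_Qx'$. The *finest common coarsening* $\bigvee_iP_i$ is given by the transitive closure of the union of the relations $\sim_{P_i}$.

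**Formigrams.** A *formigram* over $X$ is a function $\theta$ from $\mathbf R$ to the sub-partitions of $X$ with three properties:

1. Its set $\mathrm{crit}(\theta)$ of discontinuities, called *critical points*, is locally finite.
2. For each $x\in X$, the times at which $x$ lies in a block form a non-empty closed interval.
3. For each $c$, we have $\theta(t)\le\theta(c)$ for all $t$ near $c$.

We call $\theta$ *saturated* if every $\theta(t)$ is a partition of the whole of $X$. The *width* of $\theta$ is $\max_t|\theta(t)|$.

For $r\ge0$, put $[t]^r=[t-r,t+r]$ and $\theta^r(t)=\bigvee_{s\in[t]^r}\theta(s)$. If $[t]^r$ contains no critical point, then $\theta$ is constant on it. Otherwise, property 3 gives

$$\theta^r(t)=\bigvee\{\theta(c):c\in\mathrm{crit}(\theta)\cap[t]^r\}.\tag{1}$$

### 2.2 The interleaving distance

**Correspondences.** A *correspondence* is a relation $R\subset X\times Y$ that projects onto both factors. We call $x$ and $y$ *partners* if $(x,y)\in R$. For sub-partitions $P$ of $X$ and $Q$ of $Y$, write $P\le_RQ$ if

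$$x\sim_Px'\ \Longrightarrow\ y\sim_Qy'\qquad\text{for all }(x,y),(x',y')\in R.$$

We say that $R$ *matches* $P$ with $Q$ if also $Q\le_{R^{-1}}P$. Choosing a partner for each point of a chain shows that

$$P_i\le_RQ\text{ for all }i\quad\Longrightarrow\quad\textstyle\bigvee_iP_i\le_RQ.\tag{2}$$

**The distance.** We call $R$ an *$\varepsilon$-correspondence* between formigrams $\theta_X$ and $\theta_Y$ if, for all $t$,

$$\theta_X(t)\le_R\theta_Y^\varepsilon(t)\qquad\text{and}\qquad\theta_Y(t)\le_{R^{-1}}\theta_X^\varepsilon(t).$$

(The condition on underlying sets in [15] is the case $(x,y)=(x',y')$.) The distance $d_{\mathrm I}^{\mathrm F}(\theta_X,\theta_Y)\in[0,\infty]$ is the infimum of the $\varepsilon\ge0$ for which an $\varepsilon$-correspondence exists. By (2), such an $R$ satisfies

$$\theta_X^r(t)\le_R\theta_Y^{r+\varepsilon}(t)\qquad\text{and}\qquad\theta_Y^r(t)\le_{R^{-1}}\theta_X^{r+\varepsilon}(t).\tag{3}$$

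### 2.3 Computational problems

**Approximation.** As an input, a formigram has finitely many rational critical points, and it is given by listing these together with its values at them and on the complementary intervals. For $\rho\ge1$, a *$\rho$-approximation* is a value $D$ with $d_{\mathrm I}^{\mathrm F}\le D\le\rho\,d_{\mathrm I}^{\mathrm F}$.

**Hypergraph isomorphism.** Given two vertex-colored hypergraphs, one asks for a color-preserving bijection of vertices that carries one edge set onto the other. For input size $N$ and color classes of size at most $k$, this can be decided in time $(2^kN)^{O(1)}$ [3]. In general it reduces, through incidence graphs, to graph isomorphism, which can be decided in quasi-polynomial time [4].

**Closest vectors.** An instance of $\mathrm{CVP}_\gamma$ consists of an integer matrix $M$ with independent columns, an integer vector $b$, and a positive integer $\tau$. One must decide whether $\min_z\|Mz-b\|_\infty$, taken over integer vectors $z$, is at most $\tau$ or greater than $\gamma\tau$. This is NP-hard for every constant $\gamma\ge1$ [11].

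## 3 Approximation thresholds

### 3.1 The statement of the thresholds

**Theorem 1 (Critical points)** *Fix $m\ge1$, and consider pairs of formigrams with at most $m$ critical points each.*

1. *For every fixed $\rho\ge2m-1$, computing a $\rho$-approximation to $d_{\mathrm I}^{\mathrm F}$ is equivalent to graph isomorphism under polynomial-time Turing reductions.*
2. *For $1\le\rho<2m-1$, it is NP-hard, even for saturated formigrams.*

**Theorem 2 (Width)** *Fix $1\le k\le l$ with $l\ge2$, and consider pairs of saturated formigrams of widths at most $k$ and $l$, respectively.*

1. *A $\min\{k,l-1\}$-approximation to $d_{\mathrm I}^{\mathrm F}$ can be computed in time $(2^kN)^{O(1)}$, where $N$ is the input size.*
2. *For $1\le\rho<\min\{k,l-1\}$, computing a $\rho$-approximation is NP-hard.*

For example, at width 2 the distance can be computed exactly in polynomial time. At width 3 the best possible factor is 2, unless $\mathrm P=\mathrm{NP}$.

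Our reductions to isomorphism take polynomial time even if $m$ or $k$ grows with the input. Both threshold factors are therefore always attainable in quasi-polynomial time. The lower bounds also allow growth.

**Theorem 3** *There is $c_0>0$ such that the following holds for every polynomial-time computable integer function $\kappa$ with $2\le\kappa(n)\le2+n^{c_0}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for saturated formigrams over $n$-point sets distinguishes*

1. *$d_{\mathrm I}^{\mathrm F}\le1$ from $d_{\mathrm I}^{\mathrm F}\ge2\kappa(n)-1$, when each has at most $\kappa(n)$ critical points, or*
2. *$d_{\mathrm I}^{\mathrm F}\le1$ from $d_{\mathrm I}^{\mathrm F}\ge\kappa(n)$, when the widths are at most $\kappa(n)$ and $\kappa(n)+1$.*

Saturation cannot be dropped from Theorem 2.

**Theorem 4** *For formigrams of width at most 3 that need not be saturated, every constant factor approximation to $d_{\mathrm I}^{\mathrm F}$ is NP-hard.*

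We prove Theorems 1 and 2 below, and Theorems 3 and 4 in Appendix A.

### 3.2 The approximation algorithms

**Candidate values.** Let $C=\mathrm{crit}(\theta_X)\cup\mathrm{crit}(\theta_Y)$. Let $\Delta$ consist of $0$ and the numbers $|c-c'|$ and $|c-c'|/2$ for $c,c'\in C$. The analogue of the next lemma for trees is in [1].

**Lemma 1** *If $d=d_{\mathrm I}^{\mathrm F}(\theta_X,\theta_Y)$ is finite, then $d\in\Delta$ and a $d$-correspondence exists.*

**Proof.** Whether $R$ is an $\varepsilon$-correspondence depends on $\varepsilon$ only through the order, including ties, of the numbers $c$ and $c\pm\varepsilon$ for $c\in C$. This order is constant on each component of $(0,\infty)\setminus\Delta$, so $d\in\Delta$.

There are finitely many correspondences, so a single $R$ works for all $\varepsilon>d$. For fixed $t$ and $\varepsilon$ slightly larger than $d$, property 3 gives $\theta^\varepsilon(t)=\theta^d(t)$ for both formigrams. Hence $R$ is a $d$-correspondence. $\square$

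**Skeletons.** The idea is to coarsen both formigrams until an approximate match must be an exact one. An *$(\varepsilon,\rho)$-skeleton* is a family $(A_t,B_t)_{t\in\mathbf R}$ of pairs of sub-partitions such that, for all $t$:

- **(S1)** $\theta_X(t)\le A_t\le\theta_X^{\rho\varepsilon}(t)$ and $\theta_Y(t)\le B_t\le\theta_Y^{\rho\varepsilon}(t)$.
- **(S2)** Every $\varepsilon$-correspondence matches $A_t$ with $B_t$.

**Lemma 2** *Suppose that for each $\varepsilon\in\Delta$ one can, in polynomial time, either list the distinct pairs of an $(\varepsilon,\rho)$-skeleton or correctly report that there is no $\varepsilon$-correspondence. Then a $\rho$-approximation can be computed in polynomial time using hypergraph isomorphism tests whose color classes have sizes $|A_t|$ and $|B_t|$.*

**Proof.** Let $(A_i,B_i)_{i\in I}$ be the list for $\varepsilon$. Form a hypergraph with one vertex of color $i$ for each block of $A_i$. Its edges are the sets $e_x$, for $x\in X$, where $e_x$ consists of the vertices whose blocks contain $x$. Repeated edges count once. Do the same for $Y$.

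A correspondence that matches every $A_i$ with $B_i$ induces bijections of blocks. These send $e_x$ to $e_y$ whenever $x$ and $y$ are partners, so they form an isomorphism. Conversely, an isomorphism $\psi$ gives the correspondence $\{(x,y):\psi(e_x)=e_y\}$. It matches every pair, because $x\sim_{A_i}x'$ means that $e_x$ and $e_{x'}$ share a vertex of color $i$.

By (S2), the test succeeds if an $\varepsilon$-correspondence exists. By (S1), success implies that a $\rho\varepsilon$-correspondence exists. Let $\varepsilon^*$ be the smallest successful value in $\Delta$, or $\infty$ if there is none. Lemma 1 gives $\varepsilon^*\le d_{\mathrm I}^{\mathrm F}\le\rho\varepsilon^*$, and we output $\rho\varepsilon^*$. $\square$

**Proof of Theorem 2, part 1.** Put $\rho=\min\{k,l-1\}$. Fix $\varepsilon$ and $t$, and let $P_j=\theta_X^{j\varepsilon}(t)$ and $Q_j=\theta_Y^{j\varepsilon}(t)$ for $0\le j\le\rho$. Call $(i,j)$ *good* if $|P_i|=|Q_j|$ and either $|i-j|=1$ or $|P_i|=1$.

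If $P\le_RQ$ for partitions of the whole sets, then $R$ induces a surjection from the blocks of $P$ to those of $Q$. So $|P|\ge|Q|$, and in case of equality $R$ matches $P$ with $Q$. One-block partitions are matched by any correspondence. By (3), every $\varepsilon$-correspondence therefore matches $P_i$ with $Q_j$ whenever $(i,j)$ is good.

Suppose that an $\varepsilon$-correspondence exists but no pair is good. Then

$$|P_0|>|Q_1|>|P_2|>\cdots\qquad\text{and}\qquad|Q_0|>|P_1|>|Q_2|>\cdots,$$

where both sequences stop at index $\rho$. The first has $\rho+1$ terms in $\{1,\dots,k\}$, which forces $l=k$ and $\rho=k-1$. Both sequences then end in 1, so $(\rho,\rho)$ is good, a contradiction.

If some $t$ has no good pair, we thus report that there is no $\varepsilon$-correspondence. Otherwise, set $(A_t,B_t)=(P_i,Q_j)$ for the lexicographically first good pair. This is a skeleton with $|A_t|=|B_t|\le k$. It depends only on the position of $t$ among the numbers $c+j\varepsilon$, for $c\in C$ and $|j|\le\rho$, so it can be listed in polynomial time. Now apply Lemma 2 and [3]. $\square$

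**Proof of Theorem 1, reduction to graph isomorphism.** Fix $\varepsilon$. Form a bipartite graph on $\mathrm{crit}(\theta_X)\sqcup\mathrm{crit}(\theta_Y)$ by joining points on opposite sides that differ by at most $\varepsilon$.

For $t$ in the convex hull of $C$, let $Z(t)$ be the union of the components that have a vertex in $[t]^\varepsilon$. For other $t$, let $Z(t)=\emptyset$. Write $Z_X(t)$ and $Z_Y(t)$ for the two sides of $Z(t)$, and put

$$A_t=\theta_X(t)\vee\bigvee_{c\in Z_X(t)}\theta_X(c),\qquad B_t=\theta_Y(t)\vee\bigvee_{c\in Z_Y(t)}\theta_Y(c).$$

These pairs depend only on the position of $t$ among the numbers $c$ and $c\pm\varepsilon$. By Lemma 2, it suffices to show that they form an $(\varepsilon,2m-1)$-skeleton.

*Property (S1).* Let $w\in Z(t)$, and take a shortest path to $w$ from the set of vertices in $[t]^\varepsilon$. We claim that it has at most $2m-2$ edges. Otherwise it has $2m$ vertices, so it visits every critical point. Since $t$ is in the convex hull of $C$, it then lies between two consecutive vertices of the path. Both belong to $[t]^\varepsilon$, so the path can be shortened, a contradiction. Hence $|w-t|\le(2m-1)\varepsilon$, which gives (S1).

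*Property (S2).* Let $R$ be an $\varepsilon$-correspondence. If $t$ is outside the convex hull of $C$, both formigrams are constant on a ray containing $t$. A time far along this ray shows that $R$ matches $\theta_X(t)$ with $\theta_Y(t)$.

Now let $t$ be inside the hull. By (1), $\theta_X(t)\le_R\theta_Y^\varepsilon(t)\le B_t$. Consider $c\in Z_X(t)$.

- If $c$ has neighbors, they all lie in $Z_Y(t)$, and (1) gives $\theta_X(c)\le_R\theta_Y^\varepsilon(c)\le B_t$.
- If $c$ is isolated, then $t\in[c]^\varepsilon$ and $\theta_Y$ is constant on $[c]^\varepsilon$. So $\theta_X(c)\le_R\theta_Y(t)\le B_t$.

By (2), $A_t\le_RB_t$. The reverse relation follows by symmetry. $\square$

### 3.3 The hard instances

**Additive systems.** An *additive system* has variables $s_v$ and equations of two kinds: *ternary* equations $s_a+s_b=s_c$ with $a,b,c$ distinct, and *unary* equations $s_a=0$ or $s_a=1$. We require that there are at least three equations, that every variable occurs in a ternary equation, and that no variable occurs in all equations.

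Call the system *solvable* if it has a solution with values in $\{0,1\}$. Call it *$H$-unsolvable* if it has no integer solution with all $|s_v|\le H$.

**Lemma 3** *From $(M,b,\tau)$ one can compute an additive system in polynomial time with the following properties. It is solvable if $\min_z\|Mz-b\|_\infty\le\tau$. For every $H\ge1$, it is $H$-unsolvable if this minimum exceeds $5H\tau$.*

The proof is in Appendix A. By [11], distinguishing solvable from $H$-unsolvable systems is NP-hard for each fixed $H$. We will construct formigrams at distance at most 1 in the first case and at least $H$ in the second. Any $\rho$-approximation with $\rho<H$ separates these cases.

**Heights on a cycle.** Fix an additive system and an integer $H\ge2$, and let $p=2H$. For an equation $e$, let $Y_e$ be its set of solutions modulo $p$, viewed as vectors indexed by the variables of $e$. Let $X_e$ be the corresponding set for the homogeneous equation. Any solution $s$ of the system gives bijections $X_e\to Y_e$, $x\mapsto x+s$.

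For an integer $z$, let $\varphi(z)=\max\{0,H-\mathrm{dist}(z,2p\mathbf Z)\}$. Define functions on $\mathbf Z_p$ by

$$f(i)=\varphi(2i),\qquad g(j)=\varphi(2j-1).$$

They have the following properties.

- **(H1)** $f(0)=H$, and $|f(i)-g(i+s)|\le1$ for $s\in\{0,1\}$.
- **(H2)** The supports of $f$ and $g$ have sizes $H-1$ and $H$, in some order. Indeed, they correspond to the even and the odd integers in $(-H,H)$.
- **(H3)** Each $j$ with $g(j)>0$ has a representative of absolute value at most $H/2$. If such integers satisfy a ternary or unary equation modulo $p$, they satisfy it in $\mathbf Z$, because its two sides differ by less than $p$.

**From graphs to formigrams.** Let $G$ be a graph whose vertices $w$ have positive integer colors and integer heights $h(w)$. Give $w$ one point for each incident edge, and as many further points, called *tags*, as its color.

Let $A$ be the partition of all these points by vertex. Let $B$ be the partition that pairs the two points of each edge and leaves the tags single. For $t\le\max h$, obtain $\theta_{G,h}(t)$ from $A$ by merging the blocks of all vertices of height at most $t$. For $t>\max h$, put $\theta_{G,h}(t)=B$. This is a saturated formigram, and its critical points are values of $h$.

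**Lemma 4**

1. *If a color-preserving isomorphism $G\to G'$ changes heights by at most $\varepsilon$, then $d_{\mathrm I}^{\mathrm F}(\theta_{G,h},\theta_{G',h'})\le\varepsilon$.*
2. *Every $\varepsilon$-correspondence between $\theta_{G,h}$ and $\theta_{G',h'}$ is a bijection that induces a color-preserving isomorphism $G\to G'$.*

**Proof.** For part 1, extend the isomorphism to a bijection of points. If $t\le\max h$, each block at time $t$ is carried into a block at time $\min\{t+\varepsilon,\max h'\}\in[t]^\varepsilon$. If $t>\max h$, use the time $t+\varepsilon>\max h'$. The reverse direction is symmetric.

For part 2, let $t\to\pm\infty$ to see that the correspondence matches $A$ with $A'$ and $B$ with $B'$. A block of $A$ meets a block of $B$ in at most one point, and likewise for $G'$. So the correspondence is a bijection. It therefore preserves the singleton blocks of $B$, which are the tags, and the two-point blocks, which are the edges. $\square$

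**Proof of Theorem 1, hardness.** Take all colors equal to 1 and all heights equal to 0. By Lemma 4, the distance is $0$ for isomorphic graphs and $\infty$ otherwise. This reduces graph isomorphism to $\rho$-approximation for every $\rho$, and completes part 1.

For part 2, let $m\ge2$ and $H=2m-1$. The graph $G$ has vertices $(v,i)$ for variables $v$ and $i\in\mathbf Z_p$, and vertices $(e,x)$ for equations $e$ and $x\in X_e$. Join $(e,x)$ to $(v,x_v)$ for each variable $v$ of $e$. Number the variables and equations consecutively, and color each vertex by the number of its first entry. Define $G'$ in the same way from the sets $Y_e$. The heights are

$$h(v,i)=\max\{1,f(i)\},\quad h(e,x)=1,\qquad h'(v,j)=g(j),\quad h'(e,y)=0.$$

Since $H$ is odd, $h$ takes values in $\{1,3,\dots,2m-1\}$ and $h'$ takes values in $\{0,2,\dots,2m-2\}$. Each formigram thus has at most $m$ critical points.

A $\{0,1\}$-solution $s$ gives the isomorphism $(v,i)\mapsto(v,i+s_v)$, $(e,x)\mapsto(e,x+s)$. By (H1) it changes heights by at most 1, so the distance is at most 1.

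Conversely, take an $\varepsilon$-correspondence with $\varepsilon<H$. Let $\pi$ be the induced isomorphism, and write $\pi(v,0)=(v,s_v)$. Since $h(v,0)=H$, the points of $(v,0)$ form a whole block of $\theta_{G,h}^\varepsilon(0)=\theta_{G,h}(\varepsilon)$. In $\theta_{G',h'}(0)$, all vertices of height 0 are merged, and there are at least two of them. So $\pi(v,0)$ cannot have height 0, that is, $g(s_v)>0$.

Adjacency forces $\pi(e,0)=(e,y)$ with $y_v=s_v$ for all variables $v$ of $e$. Thus $s$ satisfies every equation modulo $p$. By (H3), the system is not $H$-unsolvable. $\square$

**From ultrametrics to formigrams.** Let $u_1,u_2,\dots$ be a finite list of pseudo-ultrametrics on $X$ with values in $\{0,\dots,H\}$, and put $t_\nu=2(H+1)\nu$. Given $t$, choose a nearest $t_\nu$ and let $\theta_X(t)$ be the partition defined by the equivalence relation

$$u_\nu(x,x')\le|t-t_\nu|.$$

In case of a tie, both choices give $\{X\}$. The result is a saturated formigram. Its width is the largest number of classes of a relation $u_\nu=0$. Define $\theta_Y$ likewise from a list $u'_1,u'_2,\dots$ of the same length.

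Suppose that a bijection $X\to Y$ changes every $u_\nu$ by at most 1. Then it is a 1-correspondence: if $|t-t_\nu|<H$, move one time unit away from $t_\nu$, and otherwise both partitions have one block.

On the other hand, evaluating an $\varepsilon$-correspondence $R$ with $\varepsilon<H$ at time $t_\nu$ gives

$$u'_\nu(y,y')=0\ \Longrightarrow\ u_\nu(x,x')<H\qquad\text{for all }(x,y),(x',y')\in R.\tag{4}$$

The same holds with $X$ and $Y$ exchanged.

**Proof of Theorem 2, part 2.** Let $H=\min\{k,l-1\}$, which we may assume is at least 2. Put $X=\bigsqcup_eX_e$ and $Y=\bigsqcup_eY_e$. We use one pseudo-ultrametric for each equation and one for each variable.

- For an equation $e$, let $u_e(x,x')$ be $H$ if exactly one of $x,x'$ lies in $X_e$, and 0 otherwise.
- For a variable $v$, put $x_v=\bot$ when the equation of $x$ does not involve $v$, and put $f(\bot)=g(\bot)=0$. Let $u_v(x,x')$ be 0 if $x_v=x'_v$, and $\max\{f(x_v),f(x'_v)\}$ otherwise.

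Define $u'_e$ and $u'_v$ on $Y$ in the same way, using $g$. By (H2), the resulting formigrams have widths at most $H$ and $H+1$, in some order. After exchanging them if necessary, the widths are at most $k$ and $l$.

If $s$ is a $\{0,1\}$-solution, then $x\mapsto x+s$ changes each pseudo-ultrametric by at most 1, by (H1). So the distance is at most 1.

Conversely, let $R$ be an $\varepsilon$-correspondence with $\varepsilon<H$.

*Step 1: partners belong to the same equation.* By (4), the partners of the points of $Y_e$ all lie in one of the two sets $X_e$ and $X\setminus X_e$. The same is true for $Y\setminus Y_e$, and by surjectivity it uses the other set. Suppose that $Y_e$ uses $X\setminus X_e$. Choose $x\in X_{e'}$ and $x'\in X_{e''}$ with $e,e',e''$ distinct. Their partners lie in $Y_e$, which contradicts (4) for $u_{e'}$.

*Step 2: the zero level of a variable.* Let $S_v=\{y_v:(x,y)\in R,\ x_v=0\}$, a non-empty set. We have $u_v(x,x')=H$ whenever $x_v=0\ne x'_v$. So (4) gives

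$$x_v=0\iff y_v\in S_v\qquad\text{for all }(x,y)\in R.\tag{5}$$

Choose partners $x',y'$ in an equation that does not involve $v$. If $(x,y)\in R$ and $x_v=0$, then $u_v(x,x')=H$, and (4) forces $g(y_v)>0$. By (H3), we may regard $S_v$ as a set of integers of absolute value at most $H/2$.

*Step 3: extracting a solution.* Consider a ternary equation $s_a+s_b=s_c$, and let $i\in S_a$ and $j\in S_b$. By Step 1 and (5), a partner $x$ of $(i,j,i+j)\in Y_e$ has $x_a=x_b=0$, and hence $x_c=0$. By (5) and (H3), the integer $i+j$ lies in $S_c$. Arguing likewise with the other two pairs of coordinates, we get

$$S_a+S_b\subset S_c,\qquad S_c-S_a\subset S_b,\qquad S_c-S_b\subset S_a.$$

Each of the three diameters is thus at least the sum of the other two, so all are zero. Hence every $S_v$ is a singleton $\{s_v\}$, and $s$ satisfies the ternary equations.

For a unary equation $e$, the only point of $X_e$ is $0$, and it is a partner of the only point of $Y_e$. So $s$ satisfies $e$ modulo $p$, and therefore in $\mathbf Z$. The system is not $H$-unsolvable. $\square$

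## 4 Application: Comparison of dynamic metric data

### 4.1 Dynamic metric spaces and their formigrams

We recall the setting of [15].

**Dynamic metric spaces.** A *dynamic metric space* (DMS) $\gamma_X$ is a family $d_X(t)$, $t\in\mathbf R$, of pseudo-metrics on a finite set $X$. It must be continuous in $t$ and be a metric for at least one $t$. It is *tame* if every level set of every function $d_X(\cdot)(x,x')$ has finitely many components in each bounded interval.

Fix $\delta>0$. Let $C_\delta(\gamma_X)(t)$ be the partition of $X$ into the components of the graph that joins $x$ and $x'$ when $d_X(t)(x,x')\le\delta$. For tame $\gamma_X$, this defines a saturated formigram [15, Theorem 4]. Theorem 2 therefore applies to such data, and its threshold does not improve in dimension one.

**Theorem 5** *The hard instances of Theorem 2 have the form $C_\delta(\gamma)$, where $\gamma$ is given by particles moving on a line. For rational $\delta$, the trajectories are piecewise linear and computable in polynomial time.*

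### 4.2 The exact loss in the stability theorem

**A distance between DMSs.** A correspondence $R$ is an *$\varepsilon$-correspondence* between DMSs if, for all $(x,y),(x',y')\in R$ and all $t$,

$$\min_{s\in[t]^\varepsilon}d_Y(s)(y,y')\le d_X(t)(x,x'),$$

and the same holds with $X$ and $Y$ exchanged. The infimum of such $\varepsilon$ is $d_{\mathrm I}^{\mathrm{dyn}}(\gamma_X,\gamma_Y)$.

**Stable pseudo-metrics.** Call an extended pseudo-metric $D$ on saturated formigrams *stable* if

$$D\big(C_\delta(\gamma),C_\delta(\gamma')\big)\le d_{\mathrm I}^{\mathrm{dyn}}(\gamma,\gamma')$$

for all tame DMSs $\gamma,\gamma'$. Theorems 1 and 5 of [15] say that $d_{\mathrm I}^{\mathrm F}$ is such a pseudo-metric.

Define $d_{\mathrm U}(\theta,\theta')$ as the infimum of $\sum_{i=1}^r d_{\mathrm I}^{\mathrm{dyn}}(\gamma_i,\gamma'_i)$ over all chains $\theta=\theta_0,\dots,\theta_r=\theta'$ and all tame DMSs with $C_\delta(\gamma_i)=\theta_{i-1}$ and $C_\delta(\gamma'_i)=\theta_i$. This is a stable extended pseudo-metric. By the triangle inequality, it is the largest one.

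**Theorem 6 (Sharp stability theorem)** *For all saturated formigrams $\theta$ and $\theta'$,*

$$d_{\mathrm I}^{\mathrm F}(\theta,\theta')\le d_{\mathrm U}(\theta,\theta')\le3\,d_{\mathrm I}^{\mathrm F}(\theta,\theta').$$

*There are two formigrams over a 13-point set with $d_{\mathrm I}^{\mathrm F}=1$ and $d_{\mathrm U}=3$.*

Theorems 5 and 6 are proved in Appendix B.

## 5 Conclusion and Discussion

We located the approximation threshold of $d_{\mathrm I}^{\mathrm F}$ exactly, both in terms of the number of critical points and, for saturated formigrams, in terms of the width. At the threshold, comparing formigrams reduces to isomorphism testing. Below it, the comparison can detect whether a linear system has a small integer solution. We also showed that $d_{\mathrm I}^{\mathrm F}$ is within the optimal factor 3 of the most discriminating stable pseudo-metric.

Some questions are not settled here. Our hard instances involve splitting, so they do not give the exact threshold for dendrograms with $m$ levels. We have not optimized the exponent in Theorem 3, and we do not determine the best factor as a function of the number of points alone.

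## Appendix A

**Proof of Lemma 3.** By Cramer's rule, we can compute a power of two $\Lambda$, of polynomial bit length, such that $\|Mz-b\|_\infty\le\tau$ implies $\|z\|_\infty<\Lambda$. Introduce variables $\alpha_{ij}$ and $\beta_{ij}$, abbreviate $z_i=-\Lambda+\sum_{2^j\le\Lambda}2^j\alpha_{ij}$, and impose

$$(Mz-b)_i=-\tau+\sum_{2^j\le2\tau}2^j\beta_{ij}\qquad\text{for every row }i.\tag{6}$$

Here $j\ge0$, and $2\tau\le\sum_{2^j\le2\tau}2^j<4\tau$. So a vector $z$ with $\|Mz-b\|_\infty\le\tau$ gives a $\{0,1\}$-solution of (6). Conversely, an integer solution bounded by $H$ gives $\|Mz-b\|_\infty\le\tau+4H\tau\le5H\tau$.

It remains to construct an additive system such that $\{0,1\}$-solutions of (6) extend to $\{0,1\}$-solutions of it, and its integer solutions satisfy (6).

Add a variable constrained to equal 1, and use it to express the constants. Move negative terms to the other side, and expand all coefficients in binary. Each side of each equation is now a sum of terms $2^ja$, where $a$ is a variable.

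If a side has two terms $2^ja$ and $2^ja'$, introduce fresh variables $q,q',r,w$ with

$$q+w=a,\qquad q'+w=a',\qquad q+q'=r,$$

and replace the two terms by $2^jr+2^{j+1}w$. These equations imply $a+a'=r+2w$. If $a,a'\in\{0,1\}$, they have a $\{0,1\}$-solution with $w=aa'$.

Process the exponents in increasing order, until each occurs at most once on each side. The number $T$ of terms on a side never changes. Each exponent needs fewer than $T$ replacements, and at most $T$ exponents appear beyond the largest original one. So the process takes polynomial time.

Now equate the two sides exponent by exponent. A variable with no counterpart is set to 0. Equality of distinct variables $a,a'$ is written as $a+\zeta=a'$ and $\zeta=0$, with $\zeta$ fresh. Over $\mathbf Z$, these conditions imply (6). For the extension of a $\{0,1\}$-solution of (6), they hold by uniqueness of binary expansions.

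Finally, for each variable $a$ add an equation $a+a'=a''$ with $a',a''$ fresh. Also add two ternary equations on disjoint triples of fresh variables. The system then meets the three requirements of Section 3.3. $\square$

**Proof of Theorem 3.** We use the following result of Hair and Sahai [14, Theorem 1.1 and equation (7)]. From a 3SAT formula of length $L$, one can compute in polynomial time a number $\tau$ and a lattice basis $b_1,\dots,b_r$ with $r\ge L$. The shortest nonzero lattice vector has $\ell_\infty$ norm at most $\tau$ if the formula is satisfiable, and greater than $r^{1/9}\tau$ otherwise. After scaling, all these data are integers.

As in [13], form $r$ closest vector instances. The $i$th has target $b_i$, and its basis has $2b_i$ in place of $b_i$. A shortest nonzero vector has an odd coefficient, so its norm is the least of the $r$ optimal distances. Apply Lemma 3 to each instance. If the formula is satisfiable, one of the systems is solvable. Otherwise, all are $H$-unsolvable for $5H\le L^{1/9}$.

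Both constructions in Section 3.3 take time polynomial in $H$ and the size of the system. So there is an absolute integer $a$ such that they use at most $n=L^a$ points whenever $H\le L$. Put $c_0=1/(10a)$. Take $H=2\kappa(n)-1$ for part 1 and $H=\kappa(n)$ for part 2. Then $5H\le L^{1/9}$ for large $L$.

Pad each formigram to exactly $n$ points with copies of one point that always share its block. This preserves distances, widths and critical points. An algorithm as in the statement, applied to the $r$ resulting pairs, would decide 3SAT in polynomial time. $\square$

**Proof of Theorem 4.** We use a parity encoding of label cover, in the style of [2]. An instance is a bipartite graph on $U\sqcup V$ with a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. For each integer $H\ge2$, there is a fixed alphabet $\Sigma$ for which the following is NP-hard, by the PCP theorem and [21]: decide whether all edges can be satisfied, or every labeling satisfies less than a fraction $1/H$ of them. We may assume $|U|\ge3$.

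For each $u\in U$, let $X_u$ be a copy of the even-weight vectors in $\mathbf Z_2^\Sigma$, and let $Y_u$ be a copy of the odd-weight vectors. Put $X=\bigsqcup X_u$ and $Y=\bigsqcup Y_u$. Use the following partitions of $X$, and the analogous partitions of $Y$.

- For each $u$, take $\{X_u,X\setminus X_u\}$.
- For each $(v,b)\in V\times\Sigma$, partition by the value of $\lambda_{v,b}$. For $x\in X_u$, this value is $\sum_{a:\pi_{uv}(a)=b}x_a\in\mathbf Z_2$ if $uv$ is an edge, and $\bot$ otherwise.

Regard these partitions as pseudo-ultrametrics with values $0$ and $H$, and build formigrams as in Section 3.3. Then delete each point $x$ at all times before $-|x|$, where $|x|$ is its weight. The widths are at most 3.

If $\sigma$ satisfies all edges, map $X_u$ to $Y_u$ by flipping coordinate $\sigma(u)$. This matches every listed partition and changes birth times by 1. So the distance is at most 1.

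Conversely, take an $\varepsilon$-correspondence with $\varepsilon<H$. By (4) and its symmetric version, it matches every listed partition. By the argument of Step 1 in the proof of Theorem 2, the zero vector of $X_u$ has a partner $y_u\in Y_u$. Comparing birth times gives $|y_u|<H$.

Fix a non-isolated $v$. The zero vectors of its neighbors all have $\lambda_{v,b}=0$, so $\lambda_{v,b}(y_u)$ is the same for all neighbors $u$. Since $|y_u|$ is odd, this value is 1 for some $b$, which we take as $\sigma(v)$. The support of each neighboring $y_u$ then contains a preimage of $\sigma(v)$ under $\pi_{uv}$. Choosing each $\sigma(u)$ uniformly from the support of $y_u$ satisfies at least a fraction $1/H$ of the edges in expectation. As $H$ was arbitrary, the theorem follows. $\square$

## Appendix B

**Proof of Theorem 5.** Let $\theta_X$ be built from a list $u_1,u_2,\dots$ as in Section 3.3. For each $\nu$, order the classes $D_1,D_2,\dots$ of $u_\nu=0$ as the leaves of a planar drawing of its dendrogram. Every class of every relation $u_\nu\le r$ is then a union of consecutive $D_i$.

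For $|t-t_\nu|\le H+1$, place these classes in order on the line, with $D_1$ at the origin. Let the gap between $D_i$ and $D_{i+1}$ be

$$\delta\cdot\max\{0,\ 1+u_\nu(D_i,D_{i+1})-|t-t_\nu|\}.$$

This is at most $\delta$ exactly when $u_\nu(D_i,D_{i+1})\le|t-t_\nu|$, so the clusters form $\theta_X(t)$. At both ends of the time window all particles are at the origin, so the motions fit together.

For $t\le0$, keep the particles at distinct positions in $[0,\delta]$, and move them linearly to the origin during $[0,1]$. At all remaining times, keep them at the origin. The resulting DMS is tame and has formigram $\theta_X$. $\square$

**Schedules.** A *schedule* $E$ on a finite set $Z$ assigns to each unordered pair $z\ne z'$ a locally finite union $E_{zz'}\subset\mathbf R$ of closed intervals. Single points and the empty set are allowed. Let $\theta_E(t)$ be the partition into components of the graph whose edges are the pairs with $t\in E_{zz'}$. Unions, inclusions and closed $\varepsilon$-neighborhoods $E^\varepsilon$ are taken pair by pair. Note that $\theta_{E^\varepsilon}=\theta_E^\varepsilon$.

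For $z\ne z'$, put

$$d(t)(z,z')=\delta\big(1+\min\{1,\mathrm{dist}(t,E_{zz'})\}\big).$$

These functions are piecewise linear with values in $[\delta,2\delta]$. They define a tame DMS $\gamma_E$ with $C_\delta(\gamma_E)=\theta_E$. Since $\min_{s\in[t]^\varepsilon}\mathrm{dist}(s,E_{zz'})=\mathrm{dist}(t,E_{zz'}^\varepsilon)$, the identity correspondence shows that

$$E\subset F^\varepsilon\text{ and }F\subset E^\varepsilon\quad\Longrightarrow\quad d_{\mathrm U}(\theta_E,\theta_F)\le\varepsilon.\tag{7}$$

**Proof of Theorem 6, the inequalities.** The first inequality holds because $d_{\mathrm I}^{\mathrm F}$ is stable.

For the second, let $R$ be an $\varepsilon$-correspondence between saturated formigrams $\theta_X$ and $\theta_Y$. We define two schedules on $Z=R$. For $z=(x,y)$ and $z'=(x',y')$, let $E_{zz'}$ be the set of times at which $x,x'$ share a block of $\theta_X$. Define $F_{zz'}$ likewise from $y,y'$ and $\theta_Y$. These are schedules by properties 1 and 3 of formigrams.

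The assumption on $R$ gives $\theta_F\le\theta_E^\varepsilon$ and $\theta_E\le\theta_F^\varepsilon$ at all times. Hence

$$\theta_{E^\varepsilon\cup F}=\theta_{E^\varepsilon}\qquad\text{and}\qquad\theta_{E\cup F^\varepsilon}=\theta_{F^\varepsilon}.$$

Applying (7) to the three pairs

$$(E,E^\varepsilon),\qquad(E^\varepsilon\cup F,\ E\cup F^\varepsilon),\qquad(F^\varepsilon,F)$$

gives $d_{\mathrm U}(\theta_E,\theta_F)\le3\varepsilon$.

By symmetry, it remains to show that $d_{\mathrm U}(\theta_X,\theta_E)=0$. Use a schedule on $X$ to realize $\theta_X$ by a tame DMS $\gamma_X$ whose distances between distinct points lie in $[\delta,2\delta]$. Fix $\eta>0$. Let the distance between distinct $z,z'\in Z$ be $d_X(t)(x,x')$ if $x\ne x'$, and $\delta\max\{0,1-|t|/\eta\}$ if $x=x'$.

This is a tame DMS, since it is a metric at time 0, and its formigram is $\theta_E$. The second expression vanishes somewhere in every interval $[t]^\eta$. So the projection $Z\to X$ is an $\eta$-correspondence of DMSs. Now let $\eta\to0$. $\square$

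**Proof of Theorem 6, sharpness.** Let $W=\{0,\dots,12\}$. Start with the schedule in which each pair $\{i,i+1\}$, for $0\le i\le11$, is present at exactly two times. One is its *marker time* $10(i+1)$. The other is $-2$, $0$, $0$ or $2$, according as $i\equiv0,1,2$ or $3\pmod4$. We extend this schedule in two ways.

- For $\theta$, add the pair $\{12,0\}$ at time 0.
- For $\theta'$, add the pairs $\{4j,4j+2\}$ at time $-1$ and $\{4j+2,4j+4\}$ at time 1, for $j=0,1,2$.

Each added pair is joined in the other schedule by a path whose edges occur within one time unit of it. So $d_{\mathrm I}^{\mathrm F}(\theta,\theta')\le1$. In view of the inequalities, it suffices to prove $d_{\mathrm U}(\theta,\theta')\ge3$.

Call two points of $W$ *close* if their cyclic distance in $\mathbf Z_{13}$ is at most 4.

**Claim.** *If $\alpha<2$, any two points in a block of $\theta^\alpha(t)$ are close. The same holds for $(\theta')^\beta(t)$ if $\beta<1$.*

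To see this, note that a window of length less than 4 that contains a marker time contains no other event. So we may assume that the window contains no marker time. For $\theta$, it misses $-2$ or $2$, and the absent edges cut the cycle into arcs of at most five points. For $\theta'$, it is disjoint from $[-2,-1]$ or from $[1,2]$. Then either no edge crosses any cut between $4j$ and $4j+1$, or no edge crosses any cut between $4j+3$ and $4j+4$. This proves the claim.

Suppose that $d_{\mathrm U}(\theta,\theta')<3$. Choose a chain $\theta_0,\dots,\theta_r$ over sets $Z_i$, and $\varepsilon_i$-correspondences $R_i$ between the associated DMSs $\gamma_i$ and $\gamma'_i$, with $\sum\varepsilon_i<3$. Put $\alpha_i=\sum_{j\le i}\varepsilon_j$ and $\beta_i=\sum_{j>i}\varepsilon_j$.

A pair at distance at most $\delta$ at time $t$ has partners at distance at most $\delta$ at some time in $[t]^{\varepsilon_i}$. By (2), $R_i$ is therefore an $\varepsilon_i$-correspondence of formigrams. By (3), composing gives an $\alpha_i$-correspondence from $\theta$ to $\theta_i$ and a $\beta_i$-correspondence from $\theta_i$ to $\theta'$.

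*Labels.* At all sufficiently early times, $\theta$ consists of singletons. So each $z\in Z_i$ has exactly one partner $\ell_i(z)\in W$ under the first composite. Partners under $R_i$ have equal labels.

The map $\ell_r:W\to W$ is onto, and hence bijective. Since $\alpha_r<3$, the marker times force it to preserve every pair $\{j,j+1\}$. So it is the identity, and the second composite also sends $z$ to $\ell_i(z)$.

For each $i$, we have $\alpha_i<2$ or $\beta_i<1$. By the claim, points that share a block of $\theta_i$ at any time have close labels.

*Winding.* For close $w,w'$, let $\omega(w,w')\in\{-4,\dots,4\}$ be congruent to $w'-w$ modulo 13. For three pairwise close points,

$$\omega(w,w')+\omega(w',w'')=\omega(w,w''),\tag{8}$$

because the two sides are congruent modulo 13 and differ by at most 12.

A *loop* of $\theta_i$ is a closed sequence in $Z_i$ in which each two consecutive terms share a block at some time. Its *winding* is the sum of $\omega$ over the labels of consecutive terms.

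Suppose that $\theta_{i-1}$ has a loop of nonzero winding. Refine each step, within its block, into steps of length at most $\delta$ in $\gamma_i$. By (8), the winding is unchanged. Now replace each point by a partner under $R_i$, using the same partner at both ends. Consecutive partners come within distance $\delta$ in $\gamma'_i$ at some time. They thus form a loop of $\theta_i$ with the same labels and the same winding.

The loop $0,1,\dots,12,0$ of $\theta$ has winding 13, so $\theta'$ has a loop of nonzero winding. However, points that share a block of $\theta'$ differ by at most 2 as integers. For such points $\omega(w,w')=w'-w$, so every loop of $\theta'$ has winding zero. This contradiction shows that $d_{\mathrm U}(\theta,\theta')\ge3$. $\square$
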